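# AUC optimization over quadratic scores is enough for the two-sample problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneity of two multivariate samples can be tested by maximizing the AUC on one part of the data and running a Mann-Whitney Wilcoxon test on the scores of the other part. Existing guarantees assume that the class of scoring functions approximates the optimal ranking well enough. We ask how small a fixed linear space of scores can be if the test is to detect every alternative. We prove that two densities on $\mathbb R^d$, $d\ge2$, coincide as soon as every quadratic polynomial has AUC equal to $1/2$. No moment or smoothness assumption is needed. The statement is false on the real line, where the least sufficient degree is three, and degree three works for arbitrary distributions in every dimension. We also exhibit $d+3$ smooth features whose span detects every pair of distinct densities, and show that $d$ smooth features never do. The resulting tests are distribution-free and universally consistent, even if AUC maximization is replaced by random search.

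## 1 Introduction

The Mann-Whitney Wilcoxon (MWW) test has an exact null distribution and requires no moments. It is not consistent, however, against pairs of distributions whose area under the ROC curve (AUC) equals $1/2$; see [9] for a recent discussion. Clémençon, Depecker and Vayatis [4] removed this limitation, and the restriction to dimension one, by learning a scoring function on half of the data. Their starting point is that two distributions are equal exactly when *all measurable* scores have AUC $1/2$. They prove that the test is universally consistent when the learned score approaches the optimal value $\mathrm{AUC}^*$.

Later work keeps an assumption of this kind. The nonasymptotic power bounds of [5] cover alternatives whose separation from the null exceeds the bias of the scoring class. The general consistency results for classifier-based tests in [13] assume an accuracy bounded away from chance. In practice one often ranks with linear combinations of a few fixed features, and it is natural to expect that such a model must miss some alternatives. This is true of the Maximum Mean Discrepancy (MMD) of [10], since finitely many expectations cannot determine a density.

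This paper shows that the AUC behaves differently. In dimension $d\ge2$, the scores of quadratic discriminant analysis do strictly better than chance on every pair of distinct densities, however far the likelihood ratio is from that model. We find the least sufficient polynomial degree in every dimension, and the least number of smooth features up to an additive constant of two. To our knowledge, no finite-dimensional linear space of scores was previously known to detect all alternatives.

Section 2 sets out the question and relates it to earlier work. Section 3 states the main results, and Section 4 draws their consequences for testing. Two explicit examples are given in Section 5. The remaining proofs are in the Appendix.

## 2 The two-sample problem with few scores

**Probabilistic setup.** Let $X\sim G$ and $Y\sim H$ be independent random vectors in $\mathbb R^d$. We test $\mathcal H_0:G=H$ against $G\ne H$. The AUC of a Borel score $s:\mathbb R^d\to\mathbb R$ is
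$$\mathrm{AUC}(s)=\mathbb P\{s(X)>s(Y)\}+\tfrac12\mathbb P\{s(X)=s(Y)\}=\tfrac12+\tfrac12\,\mathbb E\,\mathrm{sgn}\big(s(X)-s(Y)\big),$$
with $\mathrm{sgn}(0)=0$. Its supremum over all scores is $\mathrm{AUC}^*$. For a linear space $\mathcal S_0$ of scores, set
$$\Delta(\mathcal S_0)=\sup_{s\in\mathcal S_0}\mathrm{AUC}(s)-\tfrac12 .$$
Since $\mathrm{AUC}(-s)=1-\mathrm{AUC}(s)$, this gap vanishes exactly when every score in $\mathcal S_0$ has AUC $1/2$.

We write $\mathcal P_r$ for the polynomials of degree at most $r$ on $\mathbb R^d$. For a unit vector $\theta$, we write $G_\theta$ and $H_\theta$ for the laws of $\langle\theta,X\rangle$ and $\langle\theta,Y\rangle$, and also for their distribution functions.

**Definition 1** *The space $\mathcal S_0$ is* AUC-characteristic *for a family of distributions if $\Delta(\mathcal S_0)>0$ for all distinct $G,H$ in the family.*

**Other routes to consistency.** By the Cramér-Wold theorem, indicators of half-spaces separate all distributions. This underlies projection tests such as [12], but the span of these indicators is infinite-dimensional. The tests of [3] use finitely many random features. These separate each given pair almost surely, although no single draw separates all pairs. For independence testing, a consistent sign statistic is obtained in [1] by comparing four observations at a time. Here the statistic is the ordinary Mann-Whitney statistic, and the space of scores is fixed. An early result in a related spirit is due to Burdick [2], who deduced the symmetry of a real distribution with a fractional moment from the signs of linear combinations of two independent copies.

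**Angular symmetry.** Given a Borel feature map $\Phi:\mathbb R^d\to\mathbb R^k$, put $s_w=\langle w,\Phi\rangle$ and
$$D(x,y)=\frac{\Phi(x)-\Phi(y)}{|\Phi(x)-\Phi(y)|},\qquad\text{with } 0/0=0 .$$
The following lemma is a form of the classical fact that an odd measure on the sphere is determined by its values on hemispheres [15]. See [14] for its role in the study of angular symmetry. A short proof is included in the Appendix.

**Lemma 1** *The following are equivalent: (a) $\mathrm{AUC}(s_w)=1/2$ for all $w\in\mathbb R^k$; (b) the same holds for Lebesgue-almost all $w$; (c) $D(X,Y)$ and $D(Y,X)$ have the same law.*

**Heuristics.** With $k$ features, the MMD compares two vectors, whereas the AUC compares two distributions on a sphere. For the features $(x,x^2,x^3)$ on the line, the direction of a chord determines both of its endpoints, so nothing is lost. For quadratic features, $D(x,y)$ reveals the midpoint and the direction of the segment from $y$ to $x$, but not its length. The main issue is whether the independence of $X$ and $Y$ makes up for the missing length.

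## 3 AUC-characteristic spaces of scores

The answer depends on the dimension.

**Theorem 1** (LEAST DEGREE.)

1. *For $d\ge2$, the space $\mathcal P_2$ is AUC-characteristic for the distributions that give mass zero to every affine line.*
2. *For $d\ge1$, the space $\mathcal P_3$ is AUC-characteristic for all distributions.*
3. *The space $\mathcal P_1$ is not AUC-characteristic for densities in any dimension. For $d=1$ and any $\varepsilon>0$, there are two densities, both positive exactly on $(0,\infty)$, with $\mathrm{AUC}^*>1-\varepsilon$ and $\Delta(\mathcal P_2)=0$.*

For densities, the least sufficient degree is therefore three if $d=1$ and two if $d\ge2$. Placing the example of assertion 3 on a line of $\mathbb R^d$ shows that, for arbitrary distributions, it is three in every dimension.

The proof of assertion 1 is planar. We show that if quadratic scores are uninformative, then all linear scores have the same ROC curve. It remains to find one direction in which this curve is the diagonal. For light tails this is done by exponential tilting, and for heavy tails by examining the lines that join a remote observation to a typical one.

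For cubics, the gap admits a lower bound that does not depend on the dimension. Let $W_1$ denote the Earth Mover's distance on $\mathbb R$.

**Proposition 1** *There is an absolute constant $c>0$ such that, for all $d$ and all $G,H$ on the unit ball of $\mathbb R^d$,*
$$\Delta(\mathcal P_3)\ \ge\ c\,\sup_{|\theta|=1}W_1(G_\theta,H_\theta)^4 .$$

**Number of features.** The dimension of $\mathcal P_2$ is of order $d^2$. With a different choice of features, three more than a linear model uses are enough.

**Theorem 2** (LEAST DIMENSION.) *Let $z_j=\arctan x_j$. The span of the $d+3$ functions*
$$z_1,\ \dots,\ z_d,\qquad z_1^2,\qquad z_1^3,\qquad \sum_{j=2}^d z_1^{\,j-1}z_j$$
*is AUC-characteristic for the distributions whose first marginal has no atoms, and in particular for densities. No space spanned by at most $d$ functions of class $C^1$ is AUC-characteristic for densities on $\mathbb R^d$.*

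Theorem 1 also yields a characterization of independence. Spearman's coefficient of a real pair $(A,B)$ is $3\,\mathbb E[\mathrm{sgn}(A_1-A_2)\,\mathrm{sgn}(B_1-B_3)]$, where the $(A_i,B_i)$ are independent copies of the pair.

**Corollary 1** *Two random vectors $Z,Z'$ are independent if and only if Spearman's coefficient of $(s(Z),t(Z'))$ vanishes for all polynomials $s,t$ of degree at most three. Degree two suffices if each vector has a density and has dimension at least two.*

## 4 The two-stage test over a fixed space

We apply the procedure of [4] to $\mathcal S_0=\{s_w:w\in\mathbb R^k\}$. The training data consist of $n_0$ observations from $G$ and $m_0$ from $H$. The test data consist of $n_1$ and $m_1$ further observations. All observations are independent. Set $\nu_i=\min(n_i,m_i)$ and fix $\alpha\in(0,1)$.

---

MWW TEST WITH FIXED FEATURES

1. **Ranking.** Choose $\hat s$ to maximize the empirical AUC on the training data, either over $\mathcal S_0$ (*exact search*) or over $s_{w_1},\dots,s_{w_M}$, where the $w_i$ are independent standard Gaussian vectors (*random search*).
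2. **Testing.** Order the test data by $\hat s$, breaking ties with independent uniform marks. Let $\widehat U$ be the fraction of the $n_1m_1$ pairs in which the observation from $G$ is ranked higher. Reject $\mathcal H_0$ if $\widehat U$ exceeds the $(1-\alpha)$-quantile of the Mann-Whitney null distribution.

---

**Theorem 3** (UNIVERSAL CONSISTENCY.) *Both versions have level $\alpha$ for all sample sizes. Let $\mathcal S_0$ be one of the AUC-characteristic spaces of Theorems 1 and 2, and let $G\neq H$ belong to the corresponding family, so that $\Delta=\Delta(\mathcal S_0)>0$.*

1. *There is an absolute constant $C$ such that, if $\nu_0\ge Ck/\Delta^2$ and $\nu_1\ge8\log(1/\alpha)/\Delta^2$, the type II error under exact search is at most*
$$e^{-\nu_0\Delta^2/64}+e^{-\nu_1\Delta^2/8}.$$
2. *Under random search, the power tends to one as $\nu_0$, $\nu_1$ and $M$ tend to infinity, at arbitrary relative speeds.*

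The concentration argument behind this theorem is standard [5, 6]. The new point is that $\Delta>0$ no longer has to be assumed.

**Remark 1** (UNIFORM POWER.) By Proposition 1, exact search over cubics detects all pairs on the unit ball with $\sup_\theta W_1(G_\theta,H_\theta)\ge\varepsilon$, with prescribed error probabilities, from a number of observations polynomial in $d$ and $1/\varepsilon$. We do not claim that the exponents are optimal.

**Remark 2** (COMPUTATION.) Random search requires only $M$ evaluations and sorts of the training scores, and $M$ may grow arbitrarily slowly. The value of $M$ needed for good power against a particular alternative may nevertheless be large.

## 5 Examples

**An alternative that quadratics miss on the line.** Let $H$ have density $e^{-x}$ on $(0,\infty)$. Let $G$ have density $r(x)e^{-x}$ there, where $r$ is bounded, positive and satisfies $r(2x)=r(x)$. The primitive $R(t)=\int_0^tr$ then satisfies $R(2t)=2R(t)$. Given $X+Y=t$, the variable $X$ has density $r/R(t)$ on $(0,t)$, so
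$$\mathbb P\{X<Y\mid X+Y=t\}=R(t/2)/R(t)=1/2 .$$
For $s(x)=ax^2+bx+c$ we have $s(X)-s(Y)=(X-Y)(a(X+Y)+b)$. Conditioning on $X+Y$ gives $\mathrm{AUC}(s)=1/2$.

Now take $r$ proportional to $\mathbb I_A+\eta$, where $A=\bigcup_{j\in\mathbb Z}[2^j,(1+\kappa)2^j]$. We have $H(A)\to0$ as $\kappa\to0$, and $G(A)\to1$ as $\eta\to0$ for fixed $\kappa>0$. Hence
$$\mathrm{AUC}(\mathbb I_A)=\tfrac12+\tfrac12\big(G(A)-H(A)\big)$$
can be made arbitrarily close to one.

**An alternative that quadratics detect through ranks only.** In the plane, let $H$ be standard Gaussian and let $G$ have density $\pi^{-1}|x|^2e^{-|x|^2}$. All moments of order at most three agree, so the MMD over $\mathcal P_3$ is zero. By Jensen's inequality, the zero score also minimizes $\mathbb E\,L(s(X)-s(Y))$ over $\mathcal P_3$ for every convex loss $L$. Yet $|X|^2$ has the Gamma law with shape 2 and scale 1, and
$$\mathrm{AUC}(|\cdot|^2)=1-\mathbb E\,e^{-|X|^2/2}=5/9 .$$
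The signal in Theorem 1 can thus disappear when the AUC is replaced by a convex surrogate.

## 6 Conclusion

The score-based MWW test does not need a consistent ranking algorithm in order to be universally consistent. For densities, it is enough to search over quadratics when $d\ge2$, over cubics when $d=1$, or over $d+3$ suitable features. We leave open whether the least number of smooth features is $d+1$, $d+2$ or $d+3$. We also do not know whether every distinct pair missed by quadratics is carried by a single line, or whether other linear rank criteria admit similar results.

## Appendix - Proofs

### Proof of Lemma 1

Put $U=D(X,Y)=-D(Y,X)$. Then $2\,\mathrm{AUC}(s_w)-1=\mathbb E\,\mathrm{sgn}\langle w,U\rangle$, so (c) implies (a), which implies (b).

Assume (b) and integrate in $w$ against the Gaussian law $\mathcal N(v,I_k)$. Since $|U|\in\{0,1\}$, this gives $\mathbb E\,\mathrm{erf}(\langle v,U\rangle/\sqrt2)=0$ for every $v$. The function erf is entire and odd, and none of its odd Taylor coefficients vanishes. Replacing $v$ by $tv$ and expanding in $t$ shows that all odd moments of $\langle v,U\rangle$ are zero. As $U$ is bounded, its characteristic function is real, which is (c). ∎

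### Proof of Theorem 1, assertions 2 and 3

Let $d=1$ and $\Phi(x)=(x,x^2,x^3)$. We have
$$\Phi(x)-\Phi(y)=(x-y)\,(1,\ x+y,\ x^2+xy+y^2),\qquad (x-y)^2=4(x^2+xy+y^2)-3(x+y)^2. \tag{1}$$
So, off the diagonal, the ordered pair $(x,y)$ is a Borel function of $D(x,y)$. If $\Delta(\mathcal P_3)=0$, Lemma 1 shows that $G\otimes H$ and $H\otimes G$ agree off the diagonal. For any Borel set $A$,
$$G(A)-H(A)=(G\otimes H)(A\times A^c)-(H\otimes G)(A\times A^c)=0 .$$
For general $d$, apply this to each pair $(G_\theta,H_\theta)$ and use the Cramér-Wold theorem.

Two centered Gaussian densities with different covariances have $\Delta(\mathcal P_1)=0$. The rest of assertion 3 is the first example of Section 5. ∎

### Proof of Theorem 1, assertion 1

Assume that $G$ and $H$ charge no line and that $\Delta(\mathcal P_2)=0$.

**Step 1: reductions.** The pair $(G,(G+H)/2)$ satisfies the same hypotheses, and its members are equal only if $G=H$. We may therefore assume that $G\le2H$.

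A distribution charges no line if and only if three independent points drawn from it are almost surely affinely independent. A fixed affinely independent triple remains so under Lebesgue-almost every linear map $A:\mathbb R^d\to\mathbb R^2$. By Fubini's theorem, for almost every $A$, the images of $G$ and $H$ charge no line. These images inherit the other hypotheses. If the assertion holds in the plane, the characteristic functions of $G$ and $H$ then agree at the first row of almost every $A$, hence everywhere. We may therefore assume that $d=2$.

Take $\Phi(x)=(x,xx^{\mathsf T})$. For $x\ne y$, put $e=e(x,y)=(x-y)/|x-y|$ and $\sigma=x+y$. Then
$$\Phi(x)-\Phi(y)=|x-y|\,(e,B),\qquad B=\tfrac12(e\sigma^{\mathsf T}+\sigma e^{\mathsf T}),\qquad \sigma=2Be-(e^{\mathsf T}Be)\,e .$$
Thus $(\sigma,e)$ is a Borel function of $D(x,y)$, and Lemma 1 gives
$$\big(X+Y,\ e(X,Y)\big)\ \overset{\text{law}}{=}\ \big(X+Y,\ -e(X,Y)\big). \tag{2}$$

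**Step 2: all linear scores have the same ROC curve.** We follow the order of finitely many points as the direction of projection turns, as is done for the circular sequences of [8].

**Lemma 2** *Let $G,H$ be distributions on $\mathbb R^2$ that charge no line and satisfy (2). Then the law of $U_\theta=H_\theta(\langle\theta,X\rangle)$ does not depend on the unit vector $\theta$.*

*Proof.* Write $\theta_a=(\cos a,\sin a)$ and $\theta'_a=(-\sin a,\cos a)$. Fix $j\ge1$ and $a_0<a_1<a_0+2\pi$. Let $Y_1,\dots,Y_j$ be independent with law $H$, and independent of $X$. Set
$$I(a)=\prod_{i=1}^j\mathbb I\{\langle\theta_a,X-Y_i\rangle>0\},\qquad\text{so that}\qquad \mathbb E\,I(a)=\mathbb E\,U_{\theta_a}^{\,j}.$$
Almost surely, the $j+1$ points are distinct, no three are collinear, and their projections have no ties at $a_0$ or $a_1$. The step function $I$ can then jump only at an angle $a$ where $\langle\theta_a,X-Y_i\rangle=0$ for exactly one $i$. The jump there equals
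$$\langle\theta'_a,e(X,Y_i)\rangle\prod_{l\ne i}\mathbb I\Big\{\langle\theta_a,Y_l\rangle<\tfrac12\langle\theta_a,X+Y_i\rangle\Big\},$$
where the first factor is $\pm1$. Sum the jumps and, for each $i$, integrate out the $Y_l$ with $l\neq i$. This gives
$$\mathbb E\,I(a_1)-\mathbb E\,I(a_0)=j\,\mathbb E\,\psi\big(X+Y,e(X,Y)\big),$$
where
$$\psi(\sigma,e)=\sum_{a\in(a_0,a_1):\ \langle\theta_a,e\rangle=0}\langle\theta'_a,e\rangle\,H_{\theta_a}\big(\tfrac12\langle\theta_a,\sigma\rangle\big)^{j-1}.$$
The sum has at most two terms, so $\psi$ is bounded, and it is odd in $e$. Its expectation vanishes by (2). All moments of the bounded variable $U_\theta$ are therefore independent of $\theta$. ∎

Each $H_\theta$ is continuous, so $U_\theta$ is uniform on $[0,1]$ if and only if $G_\theta=H_\theta$. By Lemma 2 and the Cramér-Wold theorem, **it suffices to find one $\theta$ with $G_\theta=H_\theta$.**

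**Step 3: light tails.** Suppose that $\mathbb E\,e^{2b|Y|}<\infty$ for some $b>0$. Fix $\theta$. Let $q$ be the quantile function of $H_\theta$, which is strictly increasing on $(0,1)$. The variable $u=H_\theta(\langle\theta,x\rangle)$ is uniform under $H$ and has a density $\rho\le2$ under $G$. Under both laws, $\langle\theta,x\rangle=q(u)$ almost surely. We show that $\rho=1$ almost everywhere.

For $|\lambda|\le b$, let $G^\lambda$ and $H^\lambda$ be the probability measures proportional to $e^{\lambda\langle\theta,x\rangle}G(dx)$ and $e^{\lambda\langle\theta,x\rangle}H(dx)$. The density of $G^\lambda\otimes H^\lambda$ with respect to $G\otimes H$ depends only on $x+y$. The tilted pair therefore still satisfies (2), and Lemma 2 applies to it.

Under $H^\lambda$, the variable $u$ has distribution function
$$T_\lambda(v)=\int_0^ve^{\lambda q(u)}\,du\Big/\int_0^1e^{\lambda q(u)}\,du .$$
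This is a homeomorphism of $[0,1]$ that is locally bi-Lipschitz on $(0,1)$. For the tilted pair, $U_\theta$ equals $T_\lambda(u)$, and its density under $G^\lambda$ is proportional to $\rho\circ T_\lambda^{-1}$. Since $U_{-\theta}=1-U_\theta$, Lemma 2 makes this density symmetric about $1/2$. Define $\tau_\lambda(u)\in(0,1)$ by
$$T_\lambda(u)+T_\lambda(\tau_\lambda(u))=1. \tag{3}$$
For each $|\lambda|\le b$, the symmetry reads
$$\rho(u)=\rho(\tau_\lambda(u))\quad\text{for almost every }u. \tag{4}$$

For $v\in(0,1)$, the derivative $\partial_\lambda T_\lambda(v)$ is the covariance of $\mathbb I\{u\le v\}$ and $q(u)$ under $H^\lambda$. It is strictly negative, and it is bounded uniformly in $v$ and $|\lambda|\le b$. By (3), the map $\lambda\mapsto\tau_\lambda(u)$ is continuous and strictly increasing, with range
$$J(u)=[\tau_{-b}(u),\tau_b(u)]\subset(0,1).$$
On $J(u)$, the density of $T_\lambda$ is bounded away from zero uniformly in $\lambda$. So (3) also shows that $\lambda\mapsto\tau_\lambda(u)$ is Lipschitz, and hence maps null sets to null sets.

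By Fubini's theorem, for almost every $u$, the equality in (4) holds for almost every $\lambda$. For such $u$, the function $\rho$ is almost everywhere constant on $J(u)$. The endpoints of $J(u)$ are continuous in $u$, and its interior contains $\tau_0(u)=1-u$. Each $v\in(0,1)$ is therefore interior to $J(u)$ for all $u$ near $1-v$. It follows that $\rho$ is almost everywhere constant near every point of $(0,1)$. By connectedness $\rho=1$ almost everywhere, and $G_\theta=H_\theta$.

**Step 4: heavy tails.** Suppose now that $\mathbb E\,e^{b|Y|}=\infty$ for all $b>0$. We use Theorem 1 of Foss and Korshunov [7]:

> If $\zeta,\zeta'$ are i.i.d. nonnegative variables with $\mathbb E\,e^{b\zeta}=\infty$ for all $b>0$, then $\liminf_{t\to\infty}\mathbb P\{\zeta+\zeta'>t\}/\mathbb P\{\zeta>t\}=2$.

Since $\mathbb P\{\max(\zeta,\zeta')>t\}\sim2\,\mathbb P\{\zeta>t\}$, it follows that
$$\mathbb P\{\zeta+\zeta'>t,\ \max(\zeta,\zeta')\le t\}=o\big(\mathbb P\{\zeta>t\}\big)$$
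along some sequence $t\to\infty$. For each integer $j\ge1$, apply this to $\zeta=|Y|+j$ and write $t=R+2j$. We obtain $R_j\ge j^3$ such that, with $p_j=\mathbb P\{|Y|>R_j+j\}>0$,
$$(H\otimes H)\big\{|x|+|y|>R_j,\ \max(|x|,|y|)\le R_j+j\big\}\le p_j/j. \tag{5}$$

Write $\bar x=x/|x|$, and let $v^\perp$ be the rotation of $v$ by a right angle. Fix $\lambda\in\mathbb R$ and a continuous function $f$ on the unit circle with $|f|\le1$. With $e=e(x,y)$, define
$$K_j(x,y)=\mathbb I\{|x+y|>R_j,\ |x|>|y|\}\,f(e)\exp\big(i\lambda\langle e^\perp,y\rangle\big),$$
$$\widetilde K_j(x,y)=\mathbb I\{|x|>R_j+j\}\,f(\bar x)\exp\big(i\lambda\langle\bar x^\perp,y\rangle\big).$$
The condition $|x|>|y|$ is equivalent to $\langle e,x+y\rangle>0$, and $\langle e^\perp,y\rangle=\frac12\langle e^\perp,x+y\rangle$. So $K_j$ is a function of $(x+y,e)$, and (2) gives
$$\mathbb E\,K_j(X,Y)=\mathbb E\,K_j(Y,X).$$

We claim that $\int|K_j-\widetilde K_j|\,d(H\otimes H)=o(p_j)$. There are three regions to consider.

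- On $\{|x|>R_j+j,\ |y|\le j\}$, which has measure at most $p_j$, both indicators equal one and $|e-\bar x|\le2j/R_j$. The phases differ by at most $2|\lambda|j^2/R_j\le 2|\lambda|/j$. Hence $K_j-\widetilde K_j$ tends to zero uniformly on this region.
- The region $\{|x|>R_j+j,\ |y|>j\}$ has measure $p_j\,\mathbb P\{|Y|>j\}=o(p_j)$.
- On $\{|x|\le R_j+j\}$ we have $\widetilde K_j=0$, and $K_j$ vanishes outside the set in (5).

This proves the claim. Both $G\otimes H$ and $H\otimes G$ are at most $2H\otimes H$, so
$$\mathbb E\,\widetilde K_j(X,Y)-\mathbb E\,\widetilde K_j(Y,X)=o(p_j). \tag{6}$$

Define measures on the unit circle by
$$\gamma_j=p_j^{-1}\,\mathbb P\{|X|>R_j+j,\ \bar X\in\cdot\,\},\qquad \eta_j=p_j^{-1}\,\mathbb P\{|Y|>R_j+j,\ \bar Y\in\cdot\,\}.$$
The first has mass at most two and the second has mass one. Along a subsequence they converge weakly to a finite measure $\gamma$ and a probability measure $\eta$. Let $\varphi_G,\varphi_H$ be the characteristic functions of $G,H$. Dividing (6) by $p_j$ and passing to the limit gives, for all $f$ and $\lambda$,
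$$\int f(v)\,\varphi_H(\lambda v^\perp)\,\gamma(dv)=\int f(v)\,\varphi_G(\lambda v^\perp)\,\eta(dv).$$
Taking $\lambda=0$ yields $\gamma=\eta$. By continuity, $\varphi_G(\lambda v^\perp)=\varphi_H(\lambda v^\perp)$ for every $\lambda$ and every $v$ in the support of $\eta$. For any such $v$, the direction $\theta=v^\perp$ satisfies $G_\theta=H_\theta$. This completes the proof. ∎

### Proof of Proposition 1

By projection, it suffices to treat distributions on $[-1,1]$. Write $\Delta=\Delta(\mathcal P_3)$, which we may assume positive by Theorem 1. Below, $C$ denotes absolute constants.

Put $\epsilon=\mathrm{sgn}(X-Y)$ and $P=(X+Y,\ X^2+XY+Y^2)$, so that $|P|\le4$. By (1), $|\mathbb E[\epsilon\,\mathrm{sgn}\,\ell(P)]|\le2\Delta$ for every affine function $\ell$. For $|t|\le T$,
$$e^{it}=\cos T+\frac i2\int_{-T}^Te^{iu}\,\mathrm{sgn}(t-u)\,du .$$
Taking $t=\langle\xi,P\rangle$ and $T=4|\xi|$ gives
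$$\big|\mathbb E[\epsilon\,e^{i\langle\xi,P\rangle}]\big|\le2\Delta\,(1+4|\xi|),\qquad\xi\in\mathbb R^2. \tag{7}$$

Let $f$ be 1-Lipschitz on $\mathbb R$. By (1), $f(X)-f(Y)=\epsilon\,\chi(P)$, where
$$\chi(p)=f\Big(\frac{p_1+\delta(p)}2\Big)-f\Big(\frac{p_1-\delta(p)}2\Big),\qquad\delta(p)=\sqrt{(4p_2-3p_1^2)_+}\,.$$
Multiply $\chi$ by a fixed smooth cutoff that equals one on $[-4,4]^2$ and is supported in $(-5,5)^2$. Extend the product with period 10 in each variable, and call the result $\chi$ again. Its supremum norm and its Hölder constant of exponent $1/2$ are at most $C$. Its Fejér mean $\chi_L$, of order $L$ in each variable, therefore satisfies $\|\chi-\chi_L\|_\infty\le CL^{-1/2}$.

The trigonometric polynomial $\chi_{2L}-\chi_L$ has at most $CL^2$ frequencies, each of norm at most $CL$. By Parseval's identity and the Cauchy-Schwarz inequality, the moduli of its coefficients sum to at most $CL^{1/2}$. By (7),
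$$\big|\mathbb E[\epsilon\,(\chi_{2L}-\chi_L)(P)]\big|\le C\Delta L^{3/2},$$
and likewise $|\mathbb E[\epsilon\,\chi_1(P)]|\le C\Delta$. Summing over dyadic orders gives, for every power of two $L$,
$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le C\big(L^{-1/2}+\Delta L^{3/2}\big).$$
Choose $L$ of order $\Delta^{-1/2}$ and take the supremum over $f$. Kantorovich duality yields $W_1(G,H)\le C\Delta^{1/4}$. ∎

### Proof of Theorem 2

**Sufficiency.** We work in the coordinates $z$, so that $X$ and $Y$ are bounded. The case $d=1$ follows from Theorem 1. Let $d\ge2$, assume that all scores in the span have AUC $1/2$, and put
$$V(z)=\Big(z_2,\dots,z_d,\ \sum_{j=2}^dz_1^{\,j-1}z_j\Big)\in\mathbb R^d .$$
Almost surely $X_1\ne Y_1$. On this event, (1) shows that $D(X,Y)$ determines $(X_1,Y_1)$. Its first coordinate then determines the normalizing constant, so $D(X,Y)$ also determines $V(X)-V(Y)$. By Lemma 1,
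$$\big(X_1,\ Y_1,\ V(X)-V(Y)\big)\ \overset{\text{law}}{=}\ \big(Y_1,\ X_1,\ V(Y)-V(X)\big). \tag{8}$$
In particular, $X_1$ and $Y_1$ have a common law $\mu$. Using regular conditional distributions, define the positive continuous functions
$$g_a(\xi)=\mathbb E\big[e^{\langle\xi,V(X)\rangle}\mid X_1=a\big],\qquad h_a(\xi)=\mathbb E\big[e^{\langle\xi,V(Y)\rangle}\mid Y_1=a\big].$$
By (8) and independence, for $\mu\otimes\mu$-almost every $(a,b)$,
$$g_a(\xi)\,h_b(-\xi)=h_a(\xi)\,g_b(-\xi).$$
This holds simultaneously for all rational $\xi$, hence for all $\xi$. Fixing a suitable $b$ shows that $g_a/h_a$ equals one and the same function $Q$ for $\mu$-almost every $a$.

When $z_1=a$, the vector $V(z)$ is orthogonal to $n(a)=(a,a^2,\dots,a^{d-1},-1)$. So $Q$ is invariant under translation by multiples of $n(a)$, for $\mu$-almost every $a$. Since $\mu$ has no atoms, we can choose $d$ distinct such values. The corresponding vectors $n(a)$ form a basis, by Vandermonde's determinant. Hence $Q\equiv Q(0)=1$. The conditional laws of $V$ therefore agree, and $G=H$.

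**Necessity.** Let $\Phi:\mathbb R^d\to\mathbb R^k$ be $C^1$ with $k\le d$. The maximal rank $r$ of its differential is attained on an open set.

If $r=d$, then $\Phi$ maps some open set diffeomorphically onto a ball. Take two distinct positive densities on this ball, both symmetric about its center, and let $G,H$ be their images under the inverse map. Then $\Phi(X)-\Phi(Y)$ is symmetric.

If $r<d$, the constant rank theorem provides a $C^1$ chart onto a cube in which $\Phi$ depends only on the first $r$ coordinates. Take two distinct positive densities on the cube with the same marginal in these coordinates, and transport them back. Then $\Phi(X)$ and $\Phi(Y)$ have the same law.

In both cases $G$ and $H$ are distinct, have densities, and give AUC $1/2$ to every $s_w$. ∎

### Proof of Corollary 1

Independence clearly makes the coefficients vanish. For the converse, let $F$ be the law of $Z$ and put $\phi_s(z)=\int\mathrm{sgn}(s(z)-s(y))\,F(dy)$. Define $\phi'_t$ in the same way from $Z'$. These functions are centered, and the hypothesis says that $\mathbb E[\phi_s(Z)\phi'_t(Z')]=0$ for all $s,t$.

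Any bounded function $r$ orthogonal to all the $\phi_s$ in $L^2(F)$ is almost surely constant. To see this, apply Theorem 1 to $H=F$ and $G=(1+\eta(r-\int r\,dF))F$ with $\eta>0$ small. The same holds for the $\phi'_t$.

It follows that $\mathbb E[\phi'_t(Z')\mid Z]$ is constant, hence zero, for every $t$. For any bounded Borel $f$, the function $\mathbb E[f(Z)\mid Z']$ is then orthogonal to all the $\phi'_t$, so it is constant. This is independence. ∎

### Proof of Theorem 3

Under $\mathcal H_0$ and given $\hat s$, the ordering of the test data is uniformly distributed, which gives the level.

Let $E$ be the supremum over $\mathcal S_0$ of the absolute difference between the training AUC and the true AUC. The training AUC is an average of empirical means, each over $\nu_0$ independent pairs [11]. Its kernel is the average of the indicators of an open and a closed half-space through the origin, evaluated at $\Phi(x)-\Phi(y)$. Both classes of half-spaces have VC dimension at most $k$. Jensen's inequality and the standard VC bound [16] give $\mathbb E\,E\le C_0\sqrt{k/\nu_0}$ for an absolute constant $C_0$. The bounded differences inequality gives
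$$\mathbb P\{E>\mathbb E\,E+t\}\le e^{-\nu_0t^2}.$$
Take $C=64C_0^2$ and $t=\Delta/8$. Outside an event of probability at most $e^{-\nu_0\Delta^2/64}$ we have $E\le\Delta/4$, and exact search then yields $\mathrm{AUC}(\hat s)\ge\frac12+\Delta/2$.

Given $\hat s$, the statistic $\widehat U$ is a two-sample $U$-statistic of the marked observations. Its kernel takes values in $[0,1]$ and its mean is $\mathrm{AUC}(\hat s)$. By [11], each one-sided deviation of size $t$ has probability at most $e^{-2\nu_1t^2}$. Under $\mathcal H_0$, this bounds the critical value by
$$\tfrac12+\sqrt{\log(1/\alpha)/(2\nu_1)}\le\tfrac12+\Delta/4 .$$
When $\mathrm{AUC}(\hat s)\ge\frac12+\Delta/2$, the conditional probability of not rejecting is thus at most $e^{-\nu_1\Delta^2/8}$. This proves assertion 1.

For random search, Lemma 1 shows that $\mathrm{AUC}(s_w)\ne1/2$ on a set of positive Lebesgue measure. By the symmetry $w\mapsto-w$, there are $\delta,\beta>0$ such that a Gaussian $w$ satisfies $\mathrm{AUC}(s_w)\ge\frac12+\delta$ with probability $\beta$. Except with probability $(1-\beta)^M$, one of the $M$ candidates has this property, and the argument above applies with $\delta$ in place of $\Delta$. For large $\nu_0$ and $\nu_1$, the type II error is therefore at most
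$$(1-\beta)^M+e^{-\nu_0\delta^2/64}+e^{-\nu_1\delta^2/8},$$
which tends to zero. ∎
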